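\documentclass[]{article}
\usepackage{geometry}
\usepackage[sc]{mathpazo}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{framed}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\colorlet{shadecolor}{gray!10}
\newenvironment{myproof}[1][Proof]{\begin{shaded}\begin{proof}[#1]}{\end{proof}\end{shaded}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Split optimal policy iteration for nonlinear problems\\ with input noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

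\begin{document}
\maketitle

\begin{abstract}
In the split optimal policy iteration, $n$ coupled subsystems take turns in optimizing their own policies. Koltai analyzed it for LQR problems and asked whether its fast convergence survives for nonlinear systems. We answer this for systems with bounded costs, compact input sets, and Gaussian input noise of intensity~$\eps$. For control-affine continuous time systems with separable, $1$-strongly convex input costs, one sweep reduces the uniform optimality gap from $\delta$ to at most $\Lambda\delta^2/(1+\Lambda\delta)$, where $\Lambda=50\log(n+1)/\eps$. This holds from every initial policy, whatever the coupling, the dimension and the horizon. If two update orders alternate, the law is attained over any number of sweeps, up to the numerical constant in $\Lambda$, for $n\ge32$ and initial gaps up to $\eps2^{n^{1/4}}$. In discrete time we assume that the optimal $Q$-function is strongly convex in each input and weakly coupled. Then the iteration reaches the optimum, eventually at a linear rate set by the coupling, provided that the initial gap or the input range is small compared with the noise. The threshold for the input range is sharp up to a constant.
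\end{abstract}

\tableofcontents

\section{Introduction}

We study optimal control problems whose input is divided among $n$ subsystems with a common cost. In the \emph{split optimal policy iteration} one subsystem at a time replaces its policy by the best one available, given the current policies of all the others. A \emph{sweep} updates every subsystem once. Koltai~\cite{Kol14} proved that for LQR problems, under a controllability condition, this converges to the optimal feedback. The convergence is locally quadratic in continuous time. In discrete time it is linear, and it becomes faster as the coupling weakens. His motivation was the design of nonlinear controllers~\cite{KJ14}, and he left open whether the fast convergence persists for nonlinear systems. There the iteration may even stop at a \emph{Nash equilibrium}, a policy which no single subsystem can improve, without being optimal.

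\smallskip
This report answers the question for systems with bounded costs, compact input sets and \emph{Gaussian noise in the inputs}. Let $\eps$ be the intensity of the noise, and let $\delta_s$ be the uniform distance of the value function from the optimal one after $s$ sweeps. For control-affine continuous time systems with separable, $1$-strongly convex input costs we prove
\begin{equation}
\delta_{s+1}\le\Phi_\Lambda(\delta_s),\qquad \Phi_\Lambda(\delta):=\frac{\Lambda\delta^2}{1+\Lambda\delta},\qquad \Lambda=\frac{50\log(n+1)}{\eps}
\label{eq:law}
\end{equation}
(Theorem~\ref{thm:speed}). Thus quadratic convergence sets in after at most $\lceil3\Lambda\delta_0\rceil$ sweeps. Neither the dynamics nor the state cost enters~\eqref{eq:law}. The coupling may be strong, the state cost nonconvex and discontinuous, and the diffusion degenerate. The order of the updates may change from sweep to sweep, and in this generality \eqref{eq:law} is the worst-case law of the iteration: for $n\ge32$ and $\delta_0\le\eps2^{n^{1/4}}$ it is attained, with another numerical constant in $\Lambda$, for as many sweeps as one likes (Theorem~\ref{thm:sharp}). Without any convexity, for instance with quantized inputs, the iteration still converges geometrically to the optimum (Theorem~\ref{thm:global}).

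\smallskip
The contrast between continuous and discrete time found in~\cite{Kol14} persists. In discrete time we assume that the optimal $Q$-function is strongly convex in each input, and that the strength $\kappa$ of its coupling is below an absolute constant. If the initial gap or the input range is small compared with the noise, the iteration converges to the optimum, with an asymptotic factor $O(\kappa^2)$ per sweep (Theorem~\ref{thm:discrete}). When the input range exceeds our threshold by a constant factor, suboptimal Nash equilibria can occur even for $\kappa=0$ (Proposition~\ref{prop:trap}).

\smallskip
Iterated best responses have been studied in several communities. For general discrete time problems, the related agent-by-agent policy iteration of Bertsekas~\cite{Ber19} only reaches a Nash equilibrium. Global guarantees are known for a localized policy iteration on entropy-regularized, weakly interacting networks~\cite{ZQX22}. For general-sum stochastic differential games, Han, Hu and Long~\cite{HHL20} prove convergence of simultaneous best responses on short horizons; see also~\cite{AAL26}, and~\cite{HTG26} for linear-quadratic games. Subsystem-wise optimization of controlled diffusions is also used in generative modelling~\cite{BDK26}. In our continuous time setting every Nash equilibrium is optimal, simply because the Hamiltonian is a sum over the subsystems. This is already the mechanism in~\cite{Kol14}, and what we add is the speed of convergence.

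\smallskip
For a single controller, the classical policy iteration is Newton's method~\cite{PB79}. For diffusions, exponential convergence is proved in~\cite{KSS20}, super-exponential convergence under entropy regularization in~\cite{MWZ24}, and global geometric together with local quadratic convergence in~\cite{GGK26}. The constants there depend on the horizon or the discount and on norms of the coefficients. In~\cite{GGK26} the region of quadratic convergence comes from Schauder estimates. The bound~\eqref{eq:law} is closer in form to the one for Newton's method on self-concordant functions~\cite{NN94}.

\smallskip
The difficulty particular to the split iteration is that the $n$ subsystems respond to $n$ different value functions. We control all of them at once through the entropy of the decrements of the value during a sweep. The strong concavity of the entropy in the $\ell^1$-norm, which makes this work, is familiar from mirror descent~\cite{NY83}. Our lower bound is built on binary search for a threshold, as in online learning~\cite{Lit88}. A factor $\log n$ also appears in Oswald's worst-case analysis of the Gauss--Seidel method~\cite{Osw94}.

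\smallskip
Three limitations should be kept in mind. Since we need noise and bounded costs, the deterministic LQR problem is not a special case. We count exact best responses, each of which is a control problem on the full state space, and $\delta_0$ itself may grow with $n$. Finally, if the same order is used in every sweep, our lower bounds over many sweeps are weaker (Proposition~\ref{prop:cyclic}), and we leave the exact dependence on $n$ open in that case.

\smallskip
As in~\cite{Kol14}, frames mark the main theorems and shading marks the proofs.

\section{Nonlinear problems: notation}

The input of subsystem $i$ takes values in a nonempty compact subset $U_i$ of a Euclidean space. We fix $\eps>0$ and write
\[
U=U_1\times\dots\times U_n,\qquad \rho=\operatorname{diam}U,\qquad L=\log(n+1).
\]
All cost functions are bounded and Borel measurable, and they are continuous in the input. A function $\varphi$ is \emph{$1$-strongly convex} if $\varphi(w)-|w|^2/2$ is convex.

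Dividing the inputs by $\sqrt\eps$ and the costs by $\eps$ turns $\eps$ into $1$. It changes neither the strong convexity nor the second derivatives with respect to the input. We therefore take $\eps=1$ in all lemmas and proofs. By a similar scaling, a modulus of convexity $\alpha$ in place of $1$ replaces $\eps$ by $\alpha\eps$ in~\eqref{eq:law}.

\subsection{Continuous time}\label{sec:notC}

The system and the cost to be minimized are
\begin{gather}
dX=f(t,X)\,dt+\sum_{i=1}^nG_i(t,X)\big(u_i\,dt+\sqrt\eps\,dW_i\big)+\sigma(t,X)\,dW_0,\label{eq:sysC}\\
\E\bigg[\int_0^T\ee^{-\lambda t}\Big(q(t,X_t)+\sum_{i=1}^n\ell_i(t,X_t,u_i)\Big)dt+\ee^{-\lambda T}q_T(X_T)\bigg].\nonumber
\end{gather}
Here $W_0,\dots,W_n$ are independent standard Brownian motions. Either $T<\infty$ and $\lambda\ge0$, or $T=\infty$, $\lambda>0$ and there is no terminal cost. Of the coefficients we only ask that \eqref{eq:sysC} has a global strong solution for $u=0$.

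We use the weak formulation. Let $X$ be this solution, driven by a Brownian motion $Y=(Y_0,\dots,Y_n)$. A \emph{policy} is a $U$-valued process which is progressively measurable for the filtration of $Y$; every Borel feedback $\mu(t,X_t)$ is one. A policy $u$ defines, on each finite time interval, the Girsanov measure $\PP^u$ under which $W_0=Y_0$ and $W_i=Y_i-\eps^{-1/2}\int u_i\,dt$ form a Brownian motion. Its \emph{value} $V^u_t$ is the conditional $\PP^u$-expectation of the remaining cost, discounted to time $t$.

We need two standard facts on backward stochastic differential equations with Lipschitz drivers; see \cite{EPQ97} for $T<\infty$ and \cite{BH98} for $T=\infty$. Let $\eps=1$. First, $V^u$ is the unique bounded solution of
\begin{equation}
-dV=\Big(q-\lambda V+\sum_{i=1}^n\big[\ell_i(u_i)+u_i\cdot Z_i\big]\Big)dt-Z\cdot dY,
\label{eq:bsde}
\end{equation}
with $V_T=q_T(X_T)$ if $T<\infty$. Second, suppose that some of the brackets are replaced by their minima over $U_i$. Then there is again a unique bounded solution. It is the least value that can be reached by changing the corresponding $u_i$, and it is reached precisely when these $u_i$ attain the minima almost everywhere. Minimizing all brackets gives $V^\opt$, $Z^\opt$ and an optimal policy $u^\opt$. The \emph{gap} of a policy $u$ is the essential supremum of $V^u-V^\opt$ over time and paths.

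\subsection{Discrete time}\label{sec:notD}

On a Borel state space, the system and the cost are
\begin{equation}
x(t+1)=F\big(x(t),\,u(t)+\sqrt\eps\,\xi(t),\,\omega(t)\big),\qquad
\E\sum_{t\ge0}\gamma^t\Big(q(x(t))+\sum_{i=1}^n\ell_i(x(t),u_i(t))\Big).
\label{eq:sysD}
\end{equation}
Here $F$ is any Borel map, $0<\gamma<1$, the $\xi(t)$ are standard Gaussian vectors, the $\omega(t)$ are identically distributed, and all of these variables are independent. Policies are Borel feedbacks, and the gap of $u$ is $\sup_x(V^u-V^\opt)(x)$. The optimal $Q$-function is
\[
Q(x,u)=q(x)+\sum_i\ell_i(x,u_i)+\Psi(x,u),\qquad \Psi(x,u)=\gamma\,\E\,V^\opt\big(F(x,u+\sqrt\eps\,\xi,\omega)\big).
\]
Gaussian averages of bounded functions are smooth in $u$. Hence the full problem and the problem of each subsystem have optimal feedbacks, and these are the minimizers in the respective Bellman equations~\cite[Chapter~4]{HL96}.

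\section{Split optimal policy iteration for nonlinear problems}

\subsection{Two subsystems}

We begin with an informal picture, which is not used in the proofs. Take continuous time, $\eps=1$ and $\ell_i=|u_i|^2/2$, and suppose that the values are smooth functions of the state and that the constraints are inactive. The first subsystem solves its problem, obtains a value $V^1$, and adopts $u_1=-G_1^{\rm T}\nabla V^1$. The second one then obtains $V^2\le V^1$ and adopts $u_2=-G_2^{\rm T}\nabla V^2$. With $e^k=V^k-V^\opt$, the new policy loses against the optimum at the rate
\[
\tfrac12|G_1^{\rm T}\nabla e^1|^2+\tfrac12|G_2^{\rm T}\nabla e^2|^2 .
\]
Because the noise enters through the inputs, each term is part of the quadratic variation of a process $e^k(t,X_t)$. This process stays in $[0,\delta]$, where $\delta$ is the old gap. For small $\delta$ one therefore expects a new gap of order $\delta^2$. For $n$ subsystems this reasoning suggests only $n\delta^2$, and for large $\delta$ it says nothing.

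\subsection{Arbitrary number of subsystems}\label{sec:sweep}

An \emph{update} of subsystem $i$ replaces $u_i$ by a policy which minimizes the value everywhere, the other components being kept. A \emph{sweep} consists of one update of each subsystem, in any order. The gap after $s$ sweeps is $\delta_s$.

When we analyze a single sweep, we number the subsystems in the order of their updates and call the gap before the sweep $\delta$; we may assume $\delta>0$. Let $u^k$ be the policy after the $k^{\rm th}$ update, $V^k$ its value, and $e^k=V^k-V^\opt$. A subsystem can always keep its policy, so
\begin{equation}
\delta\ge e^1\ge e^2\ge\dots\ge e^n\ge0 .
\label{eq:mono}
\end{equation}
We set
\begin{equation}
v=u^n-u^\opt,\quad \Delta=u^1-u^n,\quad S=|\Delta|,\qquad\text{so that}\quad u^k-u^n=(0,\dots,0,\Delta_{k+1},\dots,\Delta_n).
\label{eq:hybrid}
\end{equation}

Two devices deal with large $\delta$ and large $n$. First, we choose $0<b\le\delta$, put $a=\delta-b$, and follow the system only as long as $e^n>a$. By \eqref{eq:mono}, all the $e^k$ then lie in a band of width $b$. The \emph{decrements}
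\begin{equation}
d_k=e^k-e^{k+1}\quad(k<n),\qquad d_n=e^n-a
\label{eq:decr}
\end{equation}
are nonnegative there, and their sum is at most $b$. Second, we consider their regularized entropy
\[
\mathcal E=\sum_{k=1}^nh(d_k),\qquad h(d)=\int_0^d\log\frac{b+b/n}{y+b/n}\,dy .
\]
On $[0,b]$ we have
\begin{equation}
h(0)=0,\qquad 0\le h'\le L,\qquad h''(d)=-\frac1{d+b/n},\qquad\text{and hence}\quad 0\le\mathcal E\le Lb .
\label{eq:h}
\end{equation}
This is the only place where $n$ enters the upper bounds.

\section{Convergence: continuous time systems}

Throughout this section the problem is the one of section~\ref{sec:notC}. We first prove convergence without convexity, then the faster law~\eqref{eq:law}, and then its sharpness.

\bigskip
\begin{mdframed}
\begin{theorem}[Global convergence]\label{thm:global}
Let the $U_i$ be arbitrary compact sets, and let the initial policy and the orders of the updates be arbitrary. If $\lambda>0$, then
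\[
\delta_s\le\Big(1-\frac3{4+64L\Theta}\Big)^s\delta_0,\qquad\Theta=\frac{\rho^2}{\lambda\eps}.
\]
If $\lambda=0$ and $T<\infty$, the same holds with $\Theta=\rho^2T/\eps$ and with $3\delta_0$ in place of $\delta_0$.
\end{theorem}
\end{mdframed}
\bigskip

The proof rests on two lemmas. For an It\^o process $d\varphi=\alpha\,dt+\zeta\cdot dY$ and a policy $u$, let
\[
\LL^u\varphi=\lambda\varphi-\alpha-u\cdot\zeta,\qquad\text{where }u\cdot\zeta=\sum_{i\ge1}u_i\cdot\zeta_i .
\]
This is minus the discounted drift of $\varphi$ under $\PP^u$. We abbreviate $\LL=\LL^{u^n}$. Let $z^k=Z^k-Z^\opt$ be the martingale integrand of $e^k$, and let
\[
A_i(w)=\ell_i(w)-\ell_i(u_i^\opt)+(w-u_i^\opt)\cdot Z_i^\opt\ge0,\qquad A(u)=\sum_iA_i(u_i).
\]

\begin{lemma}\label{lem:basic}
The following hold almost everywhere:
\begin{enumerate}[(i)]
\item $\LL^{u^k}e^k=A(u^k)$ for every $k$;
\item $\LL^{u^k}(e^k-e^{k+1})\ge0$ for $k<n$;
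\item $u_i^n$ minimizes $w\mapsto A_i(w)+w\cdot z_i^i$ over $U_i$, for every $i$.
\end{enumerate}
\end{lemma}
\begin{myproof}
By \eqref{eq:bsde}, any two policies $u,u'$ satisfy
\[
\LL^u\big(V^u-V^{u'}\big)=\sum_i\big[\ell_i(u_i)-\ell_i(u_i')+(u_i-u_i')\cdot Z_i^{u'}\big].
\]
The choice $u'=u^\opt$ gives (i). The component $u_i^n=u_i^i$ minimizes $\ell_i(w)+w\cdot Z_i^i$, which is (iii). For $u=u^k$ and $u'=u^{k+1}$ only the term $i=k+1$ remains, and it is nonnegative by the same minimality.
\end{myproof}

Now we restrict to the band. Fix a time $t$, work on the event $\{e^n_t>a\}$, and let $\tau$ be the first time after $t$ at which $e^n=a$. If $T<\infty$, then $\tau\le T$, since $e^n_T=0$. Write
\[
\av{\varphi}=\E^{u^n}_t\int_t^\tau\ee^{-\lambda(t'-t)}\varphi_{t'}\,dt',\qquad m=a\lambda\av1\ge0 .
\]
Each of the values $V^k$, $V^\opt$ is bounded and satisfies $|\LL V|\le{\rm const}\cdot(1+|Z|)$. It\^o's formula for $V^2$ and localization therefore give $\av{|Z|^2}<\infty$. This justifies, for each of the bounded processes $\varphi$ below, the identity
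\begin{equation}
\av{\LL\varphi}=\varphi_t-\E^{u^n}_t\big[\ee^{-\lambda(\tau-t)}\varphi_\tau\big],
\label{eq:dynkin}
\end{equation}
in which the last integrand is zero on $\{\tau=\infty\}$. Since $\LL d_n=A(u^n)-\lambda a$, we get in particular
\begin{equation}
e^n_t-a=\av{A(u^n)}-m .
\label{eq:repr}
\end{equation}
By Lemma~\ref{lem:basic}(iii), the loss $A(u^n)$ is governed by the ``diagonal'' $(z_1^1,\dots,z_n^n)$. The next lemma bounds it.

\begin{lemma}[Entropy estimate]\label{lem:entropy}
There is a process $N$ on $[t,\tau)$ with $\av N<\infty$, $\sum_i|z_i^i|^2\le N$, $|z^1|^2\le N$, and
\begin{equation}
\av N\le8Lb\,(b+m)+16L^2b^2\av{S^2}.
\label{eq:entropy}
\end{equation}
\end{lemma}
\begin{myproof}
Let $\zeta^k$ be the martingale integrand of $d_k$, so that $z^i=\sum_{k\ge i}\zeta^k$. Define
\[
N=2b\sum_{k=1}^n\frac{|\zeta^k|^2}{d_k+b/n}.
\]
As $\sum_k(d_k+b/n)\le2b$, the Cauchy--Schwarz inequality yields
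\[
|z_i^i|^2\le2b\sum_k\frac{|\zeta_i^k|^2}{d_k+b/n},\qquad |z^1|\le\sum_k|\zeta^k|\le\sqrt N .
\]
Summing the first inequality over $i$ gives $\sum_i|z_i^i|^2\le N$.

By Lemma~\ref{lem:basic}(ii) and \eqref{eq:hybrid} we have $\LL d_k\ge-S|\zeta^k|$ for $k<n$. Moreover $\LL d_n\ge-\lambda a$. It\^o's formula gives
\[
\LL h(d_k)=\lambda\big(h(d_k)-d_kh'(d_k)\big)+h'(d_k)\,\LL d_k-\tfrac12h''(d_k)|\zeta^k|^2 .
\]
The first term is nonnegative, because $h$ is concave and $h(0)=0$. With \eqref{eq:h} we obtain
\[
\LL\mathcal E\ge\frac N{4b}-LS\sqrt N-L\lambda a\ge\frac N{8b}-2bL^2S^2-L\lambda a .
\]
On the other hand $\av{\LL\mathcal E}\le Lb$, by \eqref{eq:dynkin} and \eqref{eq:h}. This proves \eqref{eq:entropy}.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:global}]
We may assume $\rho>0$. Let $\lambda>0$ and choose $b=\delta/(1+16L\Theta)$. Then $a=16L\Theta b$, and
\[
\av{S^2}\le\rho^2\av1=\frac{\Theta m}a=\frac m{16Lb}.
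\]
Hence $\av N\le Lb(8b+9m)$ by \eqref{eq:entropy}. Comparing $u_i^n$ with $u_i^\opt$ in Lemma~\ref{lem:basic}(iii) gives $A_i(u_i^n)\le|v_i||z_i^i|$, so $A(u^n)\le\rho\sqrt N$. Therefore
\[
\av{A(u^n)}^2\le\rho^2\av1\av N\le\frac{m(8b+9m)}{16}\le\Big(m+\frac b4\Big)^2 .
\]
By \eqref{eq:repr}, $e^n_t\le a+b/4=\delta-3b/4$. This also holds on $\{e^n_t\le a\}$, and the first claim follows.

If $\lambda=0$, multiply the $e^k$, the $z^k$ and the $A_i$ by $\ee^{-(T-t)/T}$. The new processes are still ordered, and they satisfy Lemma~\ref{lem:basic} with $\lambda=1/T$ in the definition of $\LL^u$. The argument thus applies to the weighted gaps. The weight lies between $1/3$ and $1$, which gives the second claim.
\end{myproof}

With strongly convex input costs, the horizon, the discount and the input range all disappear from the estimate.

\bigskip
\begin{mdframed}
\begin{theorem}[Global speed of convergence]\label{thm:speed}
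Let each $U_i$ be convex and each $\ell_i$ be $1$-strongly convex in $u_i$. Put $\Lambda=50\log(n+1)/\eps$. Then, for every initial policy and all orders of the updates,
\[
\delta_{s+1}\le\frac{\Lambda\delta_s^2}{1+\Lambda\delta_s}\qquad(s\ge0).
\]
In particular, $\Lambda\delta_s\le2^{-2^j}$ whenever $s\ge\lceil3\Lambda\delta_0\rceil+j$ and $j\ge0$.
\end{theorem}
\end{mdframed}
\bigskip

\begin{myproof}
Choose $b=\min\{\delta,1/(32L)\}$. Strong convexity gives $A(u)\ge|u-u^\opt|^2/2$. Applied to the minimization in Lemma~\ref{lem:basic}(iii), it also gives
\[
A_i(u_i^n)\le-v_i\cdot z_i^i-\tfrac12|v_i|^2\le\tfrac12|z_i^i|^2 .
\]
Consequently
\begin{equation}
A(u^n)\le N/2,\qquad S^2\le4A(u^1)+4A(u^n).
\label{eq:sc}
\end{equation}

We first bound $\av{S^2}$. From \eqref{eq:repr} we have $\av{A(u^n)}\le b+m$. Further,
\[
\LL(e^1-a)=A(u^1)+\Delta\cdot z^1-\lambda a,
\]
and $0\le e^1-a\le b$ up to time $\tau$. Thus \eqref{eq:dynkin} gives $\av{A(u^1)}\le b+m+\av{S\sqrt N}$. With \eqref{eq:sc} and $4S\sqrt N\le S^2/2+8N$ we find
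\[
\av{S^2}\le16(b+m)+16\av N .
\]
Insert this into \eqref{eq:entropy} and use $Lb\le1/32$:
\[
\av N\le8Lb(b+m)+256L^2b^2\big(b+m+\av N\big)\le16Lb(b+m)+\tfrac14\av N .
\]
So $\av N\le22Lb(b+m)$. Now \eqref{eq:repr} and \eqref{eq:sc} yield
\[
e^n_t-a\le11Lb(b+m)-m\le11Lb^2 .
\]
The gap after the sweep is therefore at most $\delta-b+11Lb^2$. If $b=\delta$, this equals $11L\delta^2$, which is at most $\Phi_\Lambda(\delta)$ because $\Lambda\delta\le50/32$. Otherwise it equals $\delta-21/(1024L)\le\delta-1/\Lambda\le\Phi_\Lambda(\delta)$.

Finally, $x_s=\Lambda\delta_s$ satisfies $x_{s+1}\le x_s^2$, and $x_{s+1}\le x_s-1/3$ as long as $x_s\ge1/2$. This gives the last claim.
\end{myproof}

One might suspect that the logarithm, or the slow initial phase, is an artifact of the proof. The next theorem shows that neither is. We write $\Phi^s_\Lambda$ for the $s^{\rm th}$ iterate of the increasing map $\Phi_\Lambda$.

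\bigskip
\begin{mdframed}
\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge32$, $0<\delta\le\eps2^{n^{1/4}}$ and $\bar s\ge1$. There are a finite horizon problem with intervals $U_i$ and $\ell_i=u_i^2/2$, an initial policy with gap $\delta$, and two orders of the subsystems, such that using these orders alternately gives
\[
\delta_s\ge\Phi^s_{\Lambda'}(\delta)\qquad(s\le\bar s),\qquad\Lambda'=\frac{\log(n+1)}{450\,\eps}.
\]
\end{theorem}
\end{mdframed}
\bigskip

In the examples $q=q_T=0$ and $\lambda=0$, so the zero policy is optimal and $V^\opt=0$. A subsystem spends effort only to steer away from the effort that others are still spending. When they stop, its own effort remains.

The system travels through an acyclic graph and spends one unit of time at each \emph{node}. Each node has an \emph{owner} $i$. During the visit a fresh state coordinate $y$ starts at $0$ and obeys $dy=u_i\,dt+dW_i$, while the other inputs have no effect. At the end the system moves to the left child of the node with probability $\pi(y)$, and otherwise to the right child. Here $\pi:\R\to(0,1)$ is smooth with bounded derivatives, and the random choice is made with the increment of $W_0$ during the visit. If the state records all coordinates $y$ and all these increments, the system has the form~\eqref{eq:sysC}. A \emph{source} is a terminal node whose owner initially applies the constant input $\sqrt{2\delta}$, at cost $\delta$. Everywhere else the initial policy is zero, so its gap is $\delta$.

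\begin{lemma}\label{lem:node}
Suppose that the value of the right child of a node exceeds that of the left child by $D\ge0$, and that $U_i\supset[-D\|\pi'\|_\infty,D\|\pi'\|_\infty]$. Then the optimal policy of the owner at the node depends only on $\pi$ and $D$, and it is zero if $D=0$. Its expected input cost is
\[
w_\pi(D)=D\,\frac{\E[\pi(\xi)\ee^{D\pi(\xi)}]}{\E\,\ee^{D\pi(\xi)}}-\log\E\,\ee^{D\pi(\xi)},
\]
where $\xi$ is standard Gaussian. For every $D>0$ one can choose $\pi$ such that
\begin{equation}
D>w_\pi(D)>\max\Big\{\frac{D^2}{8+4D},\ D-1-\log(1+D)\Big\}.
\label{eq:w}
\end{equation}
\end{lemma}
\begin{myproof}
The owner minimizes the expectation of $\frac12\int_0^1u^2dt-D\pi(y_1)$. By the Hopf--Cole transformation, the minimizer is
\[
u(t,y)=\partial_y\log\E\,\ee^{D\pi(y+\sqrt{1-t}\,\xi)},
\]
and $|u|\le D\|\pi'\|_\infty$. The controlled path has a density proportional to $\ee^{D\pi(y_1)}$ with respect to Wiener measure. By Girsanov's theorem the expected input cost is the relative entropy of this law. That is $w_\pi(D)$, and it is less than $D$ if $D>0$.

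Let $\beta=D/(1-\ee^{-D})$, so that $\max\{D,1+D/2\}<\beta<1+D$. For the indicator function of a half-line of Gaussian measure $(\beta-1)/(\ee^D-1)$, the formula for $w_\pi(D)$ gives $\beta-1-\log\beta$. This exceeds both $D-1-\log(1+D)$ and $D/2-\log(1+D/2)\ge D^2/(8+4D)$. By dominated convergence the strict inequalities persist for a smooth approximation of the indicator function.
\end{myproof}

Only finitely many functions $\pi$ occur in each example, and all values lie in $[0,\delta]$. We can thus take the intervals $U_i$ so large that the lemma always applies. An update is computed by applying it to the nodes of the subsystem, backwards in time.

\begin{myproof}[Proof of Theorem~\ref{thm:sharp}]
Let $p\ge1$ be the largest integer with $2\cdot16^p\le n$, and let $\nu=4^p$. Since $n+1\le32\cdot16^p$, we have $p/72\ge\Lambda'$ and $\delta\le16^{2^p}$.

\emph{The graph.} Layer $0$ consists of $\nu$ sources, each regarded as a tree with a single node labelled $1$. Layer $s\in\{1,\dots,\bar s\}$ consists of $\nu$ complete binary trees of height $2p$. In each of them the $J^{\rm th}$ leaf from the left is the root of the $J^{\rm th}$ tree of layer $s-1$. The inner nodes, which are the nodes of layer $s$, are labelled $j=1,\dots,\nu-1$, where node $j$ separates leaf $j$ from leaf $j+1$. The system starts at a root of layer $\bar s$, and $T=2p\bar s+1$.

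There are an even and an odd team of subsystems. Each has members $(J,j)$ with $J\le\nu$ and $j<\nu$. Node $j$ of tree $J$ in layer $s$ belongs to member $(J,j)$ of the team with the parity of $s$. This uses fewer than $n$ subsystems, and the remaining ones own nothing.

\emph{The functions $\pi$.} Put $H_0=\delta$. Given $H_{s-1}\in(0,\delta]$, let $D_0=H_{s-1}$. For $k=1,\dots,2p$ choose $\pi_k$ satisfying \eqref{eq:w} at $D_{k-1}$, and let $D_k=D_{k-1}-w_{\pi_k}(D_{k-1})$. Use $\pi_k$ at all nodes of height $k$ in layer $s$, and put $H_s=H_{s-1}-D_{2p}$. By \eqref{eq:w},
\[
D_k\le\sqrt{D_{k-1}}\quad\text{if }D_{k-1}\ge16,\qquad \frac1{D_k}\ge\frac1{D_{k-1}}+\frac1{72}\quad\text{if }D_{k-1}\le16 .
\]
Hence $D_p\le16$ and $1/D_{2p}\ge1/H_{s-1}+p/72$. This implies $H_s\ge\Phi_{\Lambda'}(H_{s-1})$.

\emph{The orders.} In sweep $s$, call the team of layer $s-1$ old and the other team new. For $J=1,\dots,\nu$ do the following.
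\begin{enumerate}[(a)]
\item Update the old members $(J,\cdot)$, in order of increasing height of their labels in the binary tree.
\item If $J<\nu$, update all the new members $(\cdot,J)$.
\end{enumerate}
The idle subsystems come last. This order depends only on the parity of $s$.

\emph{The iterates.} We claim that after sweep $s$ the policy is zero outside layer $s$, and that all roots of layer $s$ have the value $H_s$. This proves the theorem. The claim holds for $s=0$. Assume it for $s-1$, and follow sweep $s$ layer by layer.

Below layer $s-1$ all values are zero, so the policies stay zero.

In layer $s-1$, step (a) treats tree $J$ from the bottom up. Each node is either a source or sees two children of value zero, and its policy becomes zero. After step (a) the roots $1,\dots,J$ of this layer thus have the value $0$, and the others still have the value $H_{s-1}$.

In layer $s$, step (b) updates node $J$ of every tree. Let $k$ be its height. We show by induction on $k$ that it sees the difference $D_{k-1}$. No node of its right subtree has been updated, and the leaves there have the value $H_{s-1}$. So the right child has the value $H_{s-1}$. All nodes of its left subtree have been updated, and the leaves there have the value zero. By induction the left child has the value $\sum_{l<k}w_{\pi_l}(D_{l-1})=H_{s-1}-D_{k-1}$, as required. At the end of the sweep all leaves have the value zero, so each root has the value $H_{s-1}-D_{2p}=H_s$.

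Layer $s+1$ is updated only in the steps (a). At these times all trees of layer $s$ carry the same policy and have the same leaves, so their roots have equal values. Hence the policy in layer $s+1$ stays zero. The roots of layer $s+1$ then have equal values at all times, and inductively the policy stays zero in all higher layers.
\end{myproof}

The case $\bar s=1$ involves a single order. So the one-sweep estimate of Theorem~\ref{thm:speed} is sharp, in the same range, for the cyclic iteration of~\cite{Kol14} too. Over many cyclic sweeps we have the following weaker bounds. They show that the dependence on $\delta_0/\eps$, and some dependence on $n$, cannot be removed there either.

\begin{proposition}[Fixed order]\label{prop:cyclic}
In each of the following cases there is a problem satisfying the assumptions of Theorem~\ref{thm:speed}, with an initial policy of gap $\delta$, for which the iteration with one fixed order obeys the stated bound.
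\begin{enumerate}[(i)]
\item For $n=2$, $\delta>0$ and any $\bar s$: \ $\delta_s\ge\delta-2s\eps\big(1+\log(1+\delta/\eps)\big)$ for $s\le\bar s$.
\item For $n=2^{r+1}-1$ and $0<\delta\le\eps$: \ $\delta_s\ge\delta-C\eps s^2/r$ for $1\le s\le r$, with an absolute constant $C$.
\end{enumerate}
\end{proposition}
\begin{myproof}
(i) Take nodes $0,\dots,2\bar s$ with alternating owners, where the owner of node $1$ is updated first. Node $0$ is a source. The right child of node $k$ is node $k-1$, and after a move to the left no input has any further effect. Let $H_0=\delta$ and $H_k=w_{\pi_k}(H_{k-1})$, where $\pi_k$ is used at node $k$ and satisfies \eqref{eq:w} at $H_{k-1}$. By induction, after the $k^{\rm th}$ update the nodes below $k-1$ have the value $0$, node $k-1$ has the value $H_{k-1}$, and the expected input cost at node $k$ is $H_k$. So $\delta_s\ge H_{2s-1}$, and \eqref{eq:w} gives the claim.

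(ii) Take one complete binary tree of height $r$ whose leaves are sources. Give each node its own subsystem, and update recursively in the order left subtree, root, right subtree. Use one fixed nonconstant $\pi$ everywhere. The derivative $w_\pi'(D)$ is $D$ times the variance of $\pi(\xi)$ under the tilted law, so $w_\pi(D)\ge cD^2$ on $[0,1]$ for some $c>0$. The value $H^j_k$ at height $k$ after $j$ sweeps satisfies $H^0_k=\delta$ and, for $j\ge1$,
\[
H^j_0=0,\qquad H^j_{k+1}=H^j_k+w_\pi\big(H^{j-1}_k-H^j_k\big).
\]
In particular it is nondecreasing in $k$. Let $p=\lfloor r/s\rfloor$ and $1\le j\le s$. For $k\ge(j-1)p$ the numbers $E_k=H^{j-1}_{(j-1)p}-H^j_k$ obey $E_{k+1}\le E_k-c\max\{E_k,0\}^2$. Hence $E_{jp}\le1/(cp)$. Summing over $j$ gives $H^s_r\ge\delta-s/(cp)\ge\delta-2s^2/(cr)$.
\end{myproof}

\section{Convergence: discrete time systems}

In discrete time the inputs interact within a single step, and a condition on the coupling is needed. We say that the problem of section~\ref{sec:notD} has \emph{coupling at most $\kappa$} if the $U_i$ are convex and the following holds for every state $x$.
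\begin{enumerate}[(W1)]
\item For each $i$, the function $Q(x,\cdot)$ is $1$-strongly convex in $u_i$ when the other inputs are fixed at $u^\opt(x)$.
\item There is a symmetric matrix $\mathbf K\in\R^{n\times n}$ with zero diagonal and spectral norm at most $\kappa$, such that $\|\partial_{u_i}\partial_{u_j}\Psi(x,u)\|\le\mathbf K_{ij}$ for all $i\ne j$ and $u\in U$.
\end{enumerate}
The blocks in (W2) are the nonlinear counterparts of the blocks $\mathbf B_{ii}^{\rm T}\mathbf P^\opt_{ij}\mathbf B_{jj}$ which determine the rate in~\cite{Kol14}. The condition concerns the optimal value only. Nothing is assumed about the values of the iterates, and the subproblems solved along the way need not be convex.

\bigskip
\begin{mdframed}
\begin{theorem}[Convergence and its speed]\label{thm:discrete}
There are absolute constants $c,C>0$ with the following property. Let the problem have coupling at most $\kappa\le c$, and let
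\begin{equation}
\min\{\rho^2,\delta_0\}\,\log(2+\delta_0/\eps)\le c\,\eps .
\label{eq:thresh}
\end{equation}
Then, for all orders of the updates and with $b_s=\min\{\delta_s,c\eps/L\}$,
\[
\delta_{s+1}\le\delta_s-b_s+C\Big(\kappa^2+\frac{Lb_s}\eps\Big)b_s\le\delta_s-\frac{b_s}2 .
\]
Hence $\delta_s\to0$, and for $s\ge2L\delta_0/(c\eps)$ we have $\delta_{s+1}\le C\kappa^2\delta_s+CL\delta_s^2/\eps$. In particular, a Nash equilibrium whose gap satisfies \eqref{eq:thresh} is optimal.
\end{theorem}
\end{mdframed}
\bigskip

The proof follows that of Theorem~\ref{thm:speed}, with two new difficulties. The subsystems evaluate their gradients at different joint inputs, and the system can jump far below the band. The following lemma handles both. From now on $C$ denotes absolute constants which may change from line to line and do not depend on the choice of $c$.

\begin{lemma}\label{lem:gauss}
Let $\xi=(\xi_1,\dots,\xi_n)$ be standard Gaussian, and let $v,\Delta$ be block vectors of norm at most $\bar\rho$. Put
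\[
\Gamma_k=\exp\sum_{j>k}\big(\Delta_j\cdot\xi_j-\tfrac12|\Delta_j|^2\big),\qquad M_k=\sum_{i\ge k}\Gamma_i\,v_i\cdot\xi_i,
\]
and let $\Gamma^*=\max_k|\Gamma_k-1|$ and $M^*=\max_k|M_k|$. Suppose that $\bar\rho^2\log(2+\delta)$ is below a suitable absolute constant. Then $\|M^*\|_2\le C|v|$ and $\|\Gamma^*\|_2\le C|\Delta|$, and every random variable $0\le o\le\delta$ satisfies
\[
\E[oM^*]\le\frac{\E\,o}8+\frac{|v|^2}{100},\qquad\E[o\Gamma^*]\le\frac{\E\,o}8+\frac{|\Delta|^2}{100}.
\]
\end{lemma}
\begin{myproof}
Let $p=3+\log(1+\delta)$. Then $p\bar\rho^2$ is as small as we wish. Realize $\xi_n,\xi_{n-1},\dots,\xi_1$, in this order, as the increments of a Brownian motion over consecutive unit intervals. The $\Gamma_k$ are then values of an exponential martingale $\Gamma(t)$ with $\|\Gamma(t)\|_p\le\ee^{p\bar\rho^2/2}\le\sqrt\ee$. The $M_k$ and the $\Gamma_k-1$ are values of stochastic integrals, whose integrands on the interval belonging to $\xi_i$ are $\Gamma_iv_i$ and $\Gamma(t)\Delta_i$.

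For a continuous martingale starting at zero, the $L^p$-norm is at most $2\sqrt p$ times that of the square root of the quadratic variation~\cite{CK91}. With the inequalities of Doob and Minkowski this gives
\[
\|M^*\|_p\le7\sqrt p\,|v|,\qquad\|\Gamma^*\|_p\le7\sqrt p\,|\Delta| .
\]
The same argument applies with $2$ in place of $p$, which gives the first claims.

Next, $oM^*\le o/8+\delta(8M^*)^p$. Put $\theta=56\sqrt p\,\bar\rho$. Since $\delta p\le3\ee^{2(p-3)}$,
\[
\delta\,\E(8M^*)^p\le56^2\,\delta p\,\theta^{p-2}|v|^2\le3\cdot56^2\,\theta\,(\ee^2\theta)^{p-3}|v|^2 .
\]
This is at most $|v|^2/100$ for small $\theta$. The estimate for $\Gamma^*$ is identical.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:discrete}]
Consider one sweep, in the notation of section~\ref{sec:sweep}, with $b=\min\{\delta,c/L\}$. Since $\delta\le\delta_0$, condition \eqref{eq:thresh} holds for $\delta$. We replace the discount by a jump, with probability $1-\gamma$ in each step, to a cemetery state at which all the $e^k$ vanish. Let $P^u$ be the resulting transition operator, and let $A(u)=Q(x,u)-V^\opt(x)$. The Bellman equations give
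\begin{equation}
e^k=A(u^k)+P^{u^k}e^k,\qquad e^k-e^{k+1}\ge P^{u^k}(e^k-e^{k+1}).
\label{eq:bellD}
\end{equation}

\emph{Step 1: consequences of weak coupling.} Let $A_i(w)$ be the value of $A$ at $u^\opt$ with its $i^{\rm th}$ component replaced by $w$, and write $A(u)=\sum_iA_i(u_i)+R(u)$. By (W1), $A_i(w)\ge|w-u_i^\opt|^2/2$. The remainder $R$ involves only $\Psi$. It is smooth, vanishes at $u^\opt$, and by (W2) satisfies
\begin{equation}
|\nabla_iR(u)|\le\sum_j\mathbf K_{ij}|u_j-u_j^\opt| .
\label{eq:R}
\end{equation}
Thus $|R(u)|\le\kappa|u-u^\opt|^2/2$. For $\kappa\le1/8$ we get
\begin{equation}
\tfrac14|u-u^\opt|^2\le A(u)\le2\sum_iA_i(u_i),\qquad S^2\le8A(u^1)+8A(u^n).
\label{eq:scD}
\end{equation}
As $A(u^k)\le e^k\le\delta$, both $|v|^2$ and $S^2$ are at most $16\min\{\rho^2,\delta\}$. For small $c$, Lemma~\ref{lem:gauss} therefore applies at every state.

\emph{Step 2: truncation.} Let $y^k=\max\{e^k-a,0\}$ and $o^k=\max\{a-e^k,0\}$. Then $e^k=a+y^k-o^k$ and $0\le o^1\le\dots\le o^n\le\delta$. Put $d_k=y^k-y^{k+1}$, with $y^{n+1}=0$. These functions are nonnegative, their sum is at most $b$, and they agree with \eqref{eq:decr} where $e^n>a$.

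Fix a state $x$ with $e^n(x)>a$. Let $x'$ be the next state under the input $u^n(x)+\xi$. A prime on a function of the state denotes evaluation at $x'$, and $\LL\varphi=\varphi(x)-\E\varphi'$. By \eqref{eq:hybrid}, $P^{u^k}\varphi(x)=\E[\Gamma_k\varphi']$. Define
\[
\mu_k=\E[\Gamma_kd_k'],\qquad N=\E\Big(\sum_k|d_k'-\mu_k|\Big)^2,\qquad m=\E\,(o^n)' .
\]
The first equation in \eqref{eq:bellD}, for $k=n$, becomes
\begin{equation}
\LL y^n=A(u^n)-m .
\label{eq:D0}
\end{equation}

\emph{Step 3: the loss of the new policy.} The component $u_i^n=u_i^i$ minimizes $A(u)+P^ue^i(x)$ over $u_i$, the other components being those of $u^i$. Up to a constant, this function is $A_i$ plus a smooth function. The gradient of the latter at the minimizer is $r_i+g_i$, where
\[
r_i=\nabla_iR(u^i),\qquad g_i=\E\big[\Gamma_i\,\xi_i\,(e^i)'\big].
\]
Since $A_i$ and $U_i$ are convex, $u_i^n$ also minimizes $A_i(w)+w\cdot(r_i+g_i)$. By strong convexity,
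\begin{equation}
\sum_iA_i(u_i^n)+\tfrac12|v|^2\le-v\cdot r-v\cdot g .
\label{eq:foc}
\end{equation}
From \eqref{eq:R} and \eqref{eq:hybrid} we get $|r|\le\kappa(|v|+S)$. Next, $v\cdot g=\E\sum_i(e^i)'(M_i-M_{i+1})$, with $M_{n+1}=0$. The $M_k$ have mean zero, so summation by parts gives, with $o^0=0$,
\[
v\cdot g=\E\sum_k(d_k'-\mu_k)(M_1-M_{k+1})-\E\sum_k(o^k-o^{k-1})'M_k .
\]
Lemma~\ref{lem:gauss} yields
\[
-v\cdot g\le2\|M^*\|_2\sqrt N+\E\big[(o^n)'M^*\big]\le C|v|\sqrt N+\frac m8+\frac{|v|^2}{100}.
\]
We insert both bounds into \eqref{eq:foc} and absorb $|v|$ by Young's inequality. With \eqref{eq:scD} this gives
\begin{equation}
A(u^n)\le C(\kappa^2S^2+N)+m/4 .
\label{eq:D1}
\end{equation}

\emph{Step 4: the change of the policy.} By \eqref{eq:bellD} for $k=1$,
\[
\LL y^1=A(u^1)+\E\Big[(\Gamma_1-1)\sum_k(d_k'-\mu_k)\Big]-\E\big[\Gamma_1(o^1)'\big].
\]
By Lemma~\ref{lem:gauss}, the first expectation is at least $-CS\sqrt N$. The second is at most $\E[(1+\Gamma^*)(o^n)']\le2m+S^2/100$. Adding \eqref{eq:D0} and using \eqref{eq:scD}, we obtain
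\begin{equation}
\LL(y^1+y^n)\ge S^2/16-CN-3m .
\label{eq:D2}
\end{equation}

\emph{Step 5: the entropy.} Truncation does not increase differences, so $d_k\le e^k-e^{k+1}$ everywhere for $k<n$. Hence \eqref{eq:bellD} gives $d_k(x)\ge\mu_k$ for $k<n$, while \eqref{eq:D0} gives $d_n(x)\ge\mu_n-m$. All the $\mu_k$ lie in $[0,b]$, and it follows that
\[
\mathcal E(x)\ge\sum_kh(\mu_k)-Lm,\qquad\sum_k\mu_k\le2b .
\]
Every point $\eta$ on the segment from $\mu$ to $d'$ has $\sum_k(\eta_k+b/n)\le3b$. By Taylor's formula, \eqref{eq:h} and the Cauchy--Schwarz inequality,
\[
\mathcal E(x')\le\sum_kh(\mu_k)+\sum_kh'(\mu_k)(d_k'-\mu_k)-\frac1{6b}\Big(\sum_k|d_k'-\mu_k|\Big)^2 .
\]
Since $\E[d_k'-\mu_k]=\E[(1-\Gamma_k)(d_k'-\mu_k)]$, the middle sum has expectation at most $CLS\sqrt N$. Therefore
\begin{equation}
\LL\mathcal E\ge\frac N{12b}-CL^2bS^2-Lm .
\label{eq:D3}
\end{equation}

\emph{Step 6: summation.} Run the system from $x$ under $u^n$. Let $\av\varphi$ be the expected sum of $\varphi$ over the times before the first visit to $\{e^n\le a\}$. This visit occurs in finite expected time, because of the cemetery. Telescoping gives $\av{\LL\varphi}\le\varphi(x)$ for bounded $\varphi\ge0$, with equality for $\varphi=y^n$. With $B=b+\av m$, the inequalities \eqref{eq:D2} and \eqref{eq:D3} yield
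\[
\av{S^2}\le C\big(B+\av N\big),\qquad\av N\le12LbB+CL^2b^2\av{S^2}.
\]
As $Lb\le c$, for small $c$ we conclude that $\av N\le CLbB$ and $\av{S^2}\le CB$. Finally, by \eqref{eq:D0} and \eqref{eq:D1},
\[
e^n(x)-a\le C(\kappa^2+Lb)\big(b+\av m\big)-\tfrac34\av m .
\]
Choose $c$ so small that $C(\kappa^2+Lb)\le1/2$. Then $e^n(x)\le a+C(\kappa^2+Lb)b$, which is the asserted recursion. The remaining claims follow from it.
\end{myproof}

\begin{remark}[Sampled systems]
Apply the Euler scheme with step $\vartheta$ to a time-invariant discounted problem of section~\ref{sec:notC}. In terms of the input $\sqrt\vartheta\,u$, the result has the form \eqref{eq:sysD}, with $\rho^2$ replaced by $\vartheta\rho^2$. The modulus of convexity of the input costs is unchanged, and the gaps of all policies are bounded uniformly for $\vartheta\le1$.

Suppose that the $U_i$ are convex, the $\ell_i$ are strongly convex with a modulus greater than $1$, the $G_i$ are bounded, and the optimal values are Lipschitz uniformly in $\vartheta$. Gaussian integration by parts then gives $\partial_u^2\Psi=O(\sqrt\vartheta)$. So for all small $\vartheta$, Theorem~\ref{thm:discrete} applies to every initial policy, however strongly the subsystems are coupled. Every Nash equilibrium of the sampled system is then exactly optimal, and the asymptotic factor per sweep is $O(\vartheta)$.
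\end{remark}

Condition \eqref{eq:thresh} has no counterpart in continuous time. We close by showing that its restriction on the input range, including the logarithm, cannot be relaxed by more than a constant factor.

\begin{proposition}[Sharpness of the threshold]\label{prop:trap}
For every $\rho$ with $0<\rho^2\le2\eps$ there is a discrete time problem with two subsystems, $\operatorname{diam}U=\rho$ and coupling $\kappa=0$, which has a Nash equilibrium whose gap $\delta>0$ satisfies $\rho^2\log(2+\delta/\eps)\le67\eps$.
\end{proposition}
\begin{myproof}
Let $r=\rho/\sqrt2\le1$, $U_i=[0,r]$, $\ell_i=u_i^2/2$ and $q=0$. Then $V^\opt=0$ and $Q=|u|^2/2$, so $\kappa=0$. There are two states, one of which is absorbing. From the other, active, state the system is absorbed with probability $\exp(-|u+\xi-z|^2/2)$, where $z=(r+8/r)(1,1)$. Averaged over $\xi$, this probability is $p(u)=\frac12\exp(-|u-z|^2/4)$. Let $p_0=p(r,r)=\frac12\ee^{-32/r^2}$, and choose $\gamma$ with $1-\gamma=\gamma p_0/2$.

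Consider the policy which applies $(r,r)$ in the active state and zero in the absorbing one. Its gap is $\delta=2r^2/(3\gamma p_0)\le2\ee^{32/r^2}$, which gives the stated bound. If one subsystem changes its input to $(1-\theta)r$ with $0\le\theta\le1$, the probability of absorption is at most $p_0\ee^{-4\theta}$. The value of the active state is then at least
\[
\frac{r^2(1-\theta+\theta^2/2)}{\gamma p_0\,(1/2+\ee^{-4\theta})}.
\]
This is at least $\delta$, because
\[
1-\tfrac32\theta+\tfrac34\theta^2\ge\max\big\{1-\tfrac32\theta,\ \tfrac14\big\}\ge\ee^{-4\theta}.
\]
Hence neither subsystem can improve the policy.
\end{myproof}

{\small
\begin{thebibliography}{GGK+26}

\bibitem[AAL26]{AAL26} A.~Andersson, K.~Andersson, and P.~Ljung. Convergence of fictitious play for fully coupled FBSDEs in finite-player stochastic differential games. arXiv:2607.08861, 2026.

\bibitem[BDK+26]{BDK26} R.~Barbano, A.~Denker, Z.~Kereta, R.~Li, and F.~Vargas. CMAD: Cooperative multi-agent diffusion via stochastic optimal control. arXiv:2602.10933, 2026.

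\bibitem[Ber19]{Ber19} D.~Bertsekas. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120, 2019.

\bibitem[BH98]{BH98} P.~Briand and Y.~Hu. Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs. \emph{J.~Funct.~Anal.}, 155:455--494, 1998.

\bibitem[CK91]{CK91} E.~Carlen and P.~Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann.~Probab.}, 19:354--368, 1991.

\bibitem[EPQ97]{EPQ97} N.~El~Karoui, S.~Peng, and M.~C.~Quenez. Backward stochastic differential equations in finance. \emph{Math.~Finance}, 7:1--71, 1997.

\bibitem[GGK+26]{GGK26} D.~A.~Gomes, X.~Guo, Y.~Kim, H.~V.~Tran, and Y.~P.~Zhang. Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678, 2026.

\bibitem[HHL20]{HHL20} J.~Han, R.~Hu, and J.~Long. Convergence of deep fictitious play for stochastic differential games. arXiv:2008.05519, 2020.

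\bibitem[HL96]{HL96} O.~Hern\'andez-Lerma and J.~B.~Lasserre. \emph{Discrete-Time Markov Control Processes}. Springer, 1996.

\bibitem[HTG+26]{HTG26} K.~Handwerker, F.~Th\"ommes, L.~G\"unther, B.~Varga, and S.~Hohmann. Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise. arXiv:2608.17940, 2026.

\bibitem[KJ14]{KJ14} P.~Koltai and O.~Junge. Quantized nonlinear feedback design by a split dynamic programming approach. In \emph{Proceedings of MTNS 2014}, Groningen, 2014.

\bibitem[Kol14]{Kol14} P.~Koltai. Split optimal policy iteration for LQR problems. arXiv:1404.5209, 2014.

\bibitem[K\v{S}S20]{KSS20} B.~Kerimkulov, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM J.~Control Optim.}, 58:1314--1340, 2020.

\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

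\bibitem[MWZ24]{MWZ24} J.~Ma, G.~Wang, and J.~Zhang. Convergence analysis for entropy-regularized control problems: A probabilistic approach. arXiv:2406.10959, 2024.

\bibitem[NN94]{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[NY83]{NY83} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Osw94]{Osw94} P.~Oswald. On the convergence rate of SOR: A worst case estimate. \emph{Computing}, 52:245--255, 1994.

\bibitem[PB79]{PB79} M.~L.~Puterman and S.~L.~Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math.~Oper.~Res.}, 4:60--69, 1979.

\bibitem[ZQX+22]{ZQX22} Y.~Zhang, G.~Qu, P.~Xu, Y.~Lin, Z.~Chen, and A.~Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

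\end{thebibliography}
}
\end{document}
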